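# SHARP STEP SIZE THRESHOLDS FOR A VISCOSITY-PROXIMAL GRADIENT METHOD WITH CONSTANT RELAXATION PARAMETERS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity-proximal gradient method of Jolaoso, Abass and Mewomo seeks a minimizer of a convex function $g+h$ which is also a fixed point of a demimetric mapping $T$. It was analysed for step sizes below $2/L$, where $L$ is a Lipschitz constant of $\nabla g$. For a constant step size and constant relaxation parameters, we find in closed form the threshold that replaces $2/L$. Below it, every well-defined run on a consistent problem converges strongly, under the usual conditions on the viscosity and inertial terms. Above it, the iterates can diverge geometrically in the plane. We also find the threshold for strict pseudo-contractions $T$, which is strictly larger for some parameters. Both thresholds exceed the bound given by the calculus of conically averaged operators. Both can be arbitrarily large, and both can decrease when the proximal gradient step is damped more strongly. Step sizes equal to a threshold are not treated.

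*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K10, 90C25.

*Key words and phrases:* proximal gradient algorithm, demimetric mapping, strict pseudo-contraction, viscosity approximation, sharp step size.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a mapping $T\colon C\to C$. Given $\delta\in(-\infty,1)$, the mapping $T$ is called

(1) *$\delta$-demimetric* (see [15]) if $F(T)\ne\emptyset$ and
$$\langle x-z,x-Tx\rangle\ge\tfrac{1-\delta}{2}\|x-Tx\|^2,\qquad x\in C,\ z\in F(T);\tag{1.1}$$

(2) a *$\delta$-strict pseudo-contraction* if
$$\langle x-y,(I-T)x-(I-T)y\rangle\ge\tfrac{1-\delta}{2}\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.\tag{1.2}$$

The values $\delta=0$ and $\delta=-1$ in (1.2) give the nonexpansive and the firmly nonexpansive mappings. If $T$ has a fixed point, then (1.2) implies (1.1).

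Let $g\colon H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $h\colon H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\Omega$ be the set of minimizers of $g+h$. To find a point of $\Gamma=\Omega\cap F(T)$, Jolaoso, Abass and Mewomo [10] combined the viscosity method of Moudafi [13] with an inertial proximal gradient step. With constant $\gamma,w,\lambda,\theta$, their algorithm is
$$\begin{cases}
y_n=x_n+\beta_n(x_n-x_{n-1}),\\
u_n=(1-w)y_n+w\operatorname{prox}_{\gamma h}(y_n-\gamma\nabla g(y_n)),\\
x_{n+1}=P_C\big(\alpha_n\xi f(x_n)+\theta x_n+((1-\theta)I-\alpha_nB)T_\lambda u_n\big).
\end{cases}\tag{1.3}$$
Here $T_\lambda=(1-\lambda)I+\lambda T$, $f$ is a Meir–Keeler contraction and $B$ is a strongly positive operator. Their theorem, which also allows the four parameters to vary, requires $\gamma L<2$. The scheme contains three relaxations, and none of them enters this bound. We ask how long a step they really permit.

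We keep the relaxation parameters in the ranges of [10], with two endpoints added:
$$0<w<1,\qquad 0\le\theta<1,\qquad 0<\lambda\le1,\qquad \lambda<1-\delta.\tag{1.4}$$
We write
$$s=1-\theta,\qquad \nu=\frac{1-\delta-\lambda}{\lambda}>0.$$

Earlier work gives a partial answer. Combettes and Yamada [7] enlarged the relaxation range of forward-backward splitting for $\gamma L<2$. Giselsson [8] and Bartz, Dao and Phan [3] allowed $\gamma L<4-2w$. The underlying fact is that, for $\gamma L<4$, the map $U\colon y_n\mapsto u_n$ is conically $\frac{2w}{4-\gamma L}$-averaged. Rules for composing such maps are given in [3, Proposition 2.5] and [9], and for demicontractions in [6]. Under (1.2), these rules show that $\theta I+sT_\lambda U$ is averaged when $\gamma L$ is less than
$$\Lambda_0=4-2w+\frac{2w\nu\theta}{\nu+\theta}.$$
This is the best bound for this composition that we know how to obtain from the literature, and it is always less than $4$.

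Longer steps are known to be possible when $T$ is absent. The continuous proximal gradient flow converges for every $\gamma$ (Antipin [2], Bolte [5], Abbas and Attouch [1]), and the under-relaxed iteration converges for $w\gamma L<2$ (see Salzo [14]).

The answer for (1.3) involves three numbers:
$$\Lambda_1=4+2(\nu-1)w,\qquad
\Lambda_2=\frac{\Lambda_1}{2}-\frac{2\nu}{s}+\sqrt{\frac{\Lambda_1^2}{4}+\frac{2\Lambda_1}{s^2}\Big(\frac{\nu+\theta}{w}-\nu s\Big)},\qquad
\Lambda_3=\frac{2}{sw}.$$
Under the standing assumptions of Section 3, we prove that the supremum of the values of $\gamma L$ for which (1.3) always converges is
$$\boxed{\ \min\{\Lambda_1,\Lambda_2\}\ \text{ for demimetric }T,\qquad \min\{\Lambda_1,\Lambda_3\}\ \text{ for strictly pseudo-contractive }T.\ }$$
Both numbers are strictly larger than $\Lambda_0$. For example, when $w=\frac12$, $\theta=0$ and $\nu=1$, we have $\Lambda_0=3$ and the thresholds are $2\sqrt3$ and $4$. Thus passing from (1.2) to (1.1) has a cost in step size, which the composition rules do not detect.

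The convergence proof uses an energy function in place of Fejér monotonicity. For demimetric mappings, the energy is essentially the squared distance to the solution plus a multiple of the Bregman distance of $g$, a device from [1, 2, 5]. For strict pseudo-contractions, it also contains geometrically weighted averages of the past iterates. Applying monotonicity inequalities to sequences filtered in this way is the idea of the Zames–Falb multipliers [17], which Lessard, Recht and Packard [11] brought into the analysis of algorithms.

## 2. Preliminaries

We write $\hat F(T)$ for the set of weak limits of sequences $\{z_n\}\subset C$ with $z_n-Tz_n\to0$. Under (1.1) and (1.4), $T_\lambda$ is quasi-nonexpansive, so $F(T)$ is closed and convex. Under (1.2) it is nonexpansive, so $\hat F(T)=F(T)$ by the demiclosedness principle. For these facts, and for the basic properties of projections and subdifferentials, see [4].

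**Lemma 2.1** (see [4, Theorem 18.15]). *If $g$ is convex and $\nabla g$ is $\ell$-Lipschitz, then for all $x,y\in H$,*
$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac1{2\ell}\|\nabla g(y)-\nabla g(x)\|^2.$$
*In particular, $\|\nabla g(y)-\nabla g(x)\|^2\le\ell\langle\nabla g(y)-\nabla g(x),y-x\rangle$.*

**Lemma 2.2** ([16]). *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\tau_n)V_n+\tau_n\chi_n$ for all large $n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $\limsup\chi_n\le0$. Then $V_n\to0$.*

Put $k=\Lambda_1/2-1=1-w+\nu w>0$ and
$$\Delta(\ell)=\frac{\nu+\theta}{2w}+\frac{\ell s^2}{4}-\frac{(\nu+\ell s/2)^2}{\Lambda_1}.$$

**Lemma 2.3.** *For $\ell>0$, the number $\Delta(\ell)$ has the sign of $\Lambda_2-\ell$. Moreover, $2<\Lambda_0<\Lambda_1$ and*
$$\max\Big\{\Lambda_0,\ \Lambda_1-\frac{2\nu}{s},\ \frac{2\nu}{sk}\Big\}<\Lambda_2<\Lambda_3.\tag{2.1}$$

*Proof.* The function $\Delta$ is a concave quadratic whose larger root is $\Lambda_2$, and $\Delta(0)>0$ because $\Lambda_1>2\nu w$. This proves the first claim. The formula for $\Lambda_2$ shows that $\Lambda_2>\Lambda_1-2\nu/s$. Substitution gives
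$$\Delta\Big(\frac{2\nu}{sk}\Big)=\frac{(1-w)(\nu+k\theta)}{2wk^2}>0,\qquad \Delta(\Lambda_3)=-\frac{(1-w)^2}{w^2\Lambda_1}<0.$$
Finally, $\Lambda_0\ge4-2w>2$ and $\Lambda_1=\Lambda_0+2w\nu^2/(\nu+\theta)$. By the Cauchy–Schwarz inequality,
$$\frac{(\nu+\Lambda_0s/2)^2}{\Lambda_1}\le\frac{\nu+\theta}{2w}+\frac{\Lambda_0s^2}{4}.$$
Equality would require $\nu+\theta=sw\nu$, which is impossible. Hence $\Delta(\Lambda_0)>0$. ∎

We shall use two linear operations on sequences. Fix $j\ge0$. For a sequence $\{\zeta_n\}_{n\in\mathbb Z}$ of vectors or numbers which vanishes for $n<0$, set
$$\bar\zeta_n=\sum_{i<n}\pi_{ni}\zeta_i,\qquad \pi_{ni}=s\theta^{\,n-1-i},\qquad \hat\zeta_n=\zeta_n+j(\zeta_n-\bar\zeta_n),$$
with $0^0=1$. For each $n$, the weights $\pi_{ni}$ sum to $1$, and
$$\bar\zeta_{n+1}-\bar\zeta_n=s(\zeta_n-\bar\zeta_n),\qquad \zeta_n-\bar\zeta_n=\theta(\zeta_{n-1}-\bar\zeta_{n-1})+\zeta_n-\zeta_{n-1}.\tag{2.2}$$
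The second identity implies that, if $j=0$ or $\kappa=\theta$, then
$$\hat\zeta_n+\frac\kappa s(\hat\zeta_n-\hat\zeta_{n-1})=\zeta_n+\frac{\kappa+j}{s}(\zeta_n-\zeta_{n-1}).\tag{2.3}$$

## 3. Main results

We begin with the algebraic inequality from which both thresholds arise. For $\ell>0$, $\kappa,j\ge0$ and $y,b,r,e,q\in H$, put $d=wr+e$ and
$$\begin{aligned}
I_1&=\big\langle e,\ y-wr-\tfrac{1+\nu}{2}e\big\rangle,\\
I_2&=\langle r-b,\ y-r-jq\rangle,\\
I_3&=\langle b,\ y-b/\ell\rangle+\kappa\big(\tfrac{\ell s}{2}\|d\|^2-\langle b,d\rangle\big).
\end{aligned}$$

**Lemma 3.1.** *Consider the inequality*
$$I_1+wI_2+wI_3\le\langle y,d\rangle-\frac s2\|d\|^2+wkj\Big(\langle r+(1+j)q,d+q\rangle-\frac s2\|d+q\|^2\Big).\tag{3.1}$$

(i) *If $\ell=\min\{\Lambda_1,\Lambda_2\}$, there is $\kappa\ge0$ such that (3.1) holds for all vectors with $j=0$.*

(ii) *If $\ell=\Lambda_1\le\Lambda_3$, there are $\kappa,j\ge0$, with $j=0$ or $\kappa=\theta$, such that (3.1) holds for all vectors.*

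*Proof.* Let $wQ$ be the right side of (3.1) minus the left side. The terms containing $y$ cancel. Substituting $e=d-wr$, we find
$$\begin{aligned}
Q={}&\frac{\nu+\theta}{2w}\|d\|^2-\nu\langle r,d\rangle+\frac{\Lambda_1}{4}\|r\|^2-\langle b,r\rangle+\frac{\|b\|^2}{\ell}+\kappa\Big(\langle b,d\rangle-\frac{\ell s}{2}\|d\|^2\Big)\\
&+j\langle r-b,q\rangle+kj\Big(\langle r+(1+j)q,d+q\rangle-\frac s2\|d+q\|^2\Big).
\end{aligned}$$

(i) Take $j=0$ and $\kappa=(2\nu+s\ell)/\Lambda_1-s$, which is positive by (2.1). Then
$$Q=\frac{\Lambda_1}{4}\Big\|r-\frac{2(b+\nu d)}{\Lambda_1}\Big\|^2+\Big(\frac1\ell-\frac1{\Lambda_1}\Big)\Big\|b-\frac{\ell s}{2}d\Big\|^2+\Delta(\ell)\|d\|^2\ge0.$$

(ii) Put $j_0=(1-w)/w$ and $\theta_0=\nu/(k+1)$, and note that $\nu=k+(k-1)j_0$. The expression
$$2\Delta(\Lambda_1)=\frac{\nu+\theta}{w}-2\nu(1-\theta)-\frac{\nu^2}{k+1}$$
increases with $\theta$ and equals $j_0(\nu+k\theta_0)>0$ at $\theta=\theta_0$. So if $\theta\ge\theta_0$, then $\Lambda_1<\Lambda_2$ and (i) applies.

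If $\theta<\theta_0$, take
$$\kappa=\theta,\qquad j=\frac{\nu-(k+1)\theta}{k}>0,\qquad N=\nu+k\theta=(k-1)j_0+k(1+\theta).$$
Complete the square in $b$. Since $\ell=2(k+1)$, all the other terms containing $r$ cancel, and
$$2Q=\frac2\ell\Big\|b-\frac\ell2(r+jq-\theta d)\Big\|^2+j_0N\|d\|^2+2jN\langle d,q\rangle+j\big((k-1)j+k(1+\theta)\big)\|q\|^2.$$
The last three terms add up to
$$j_0N\Big\|d+\frac j{j_0}q\Big\|^2+k(1+\theta)j\Big(1-\frac j{j_0}\Big)\|q\|^2.$$
This is nonnegative because $k(j_0-j)=\frac s2(\Lambda_3-\Lambda_1)\ge0$. ∎

Our **standing assumptions** are (1.4) and the following.

(A1) The functions $g,h$ are as in Section 1, $\gamma>0$, $T\colon C\to C$ is $\delta$-demimetric, $\hat F(T)=F(T)$ and $\Gamma\ne\emptyset$.

(A2) The mapping $f\colon C\to C$ is nonexpansive (for instance, a Meir–Keeler contraction), $B$ is a bounded linear operator on $H$ with $\langle Bx,x\rangle\ge\tau\|x\|^2$, and $0<\xi<\tau$.

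(A3) $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\in[0,1)$ and $\beta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

(A4) The run (1.3) is well defined, that is, $x_1$ and all the $u_n$ lie in the domain $C$ of $f$ and $T$. This is automatic if $C=H$.

The operator $G=B-\xi f$ is Lipschitz and strongly monotone with constant $\mu=\tau-\xi$. Hence there is a unique $z\in\Gamma$ such that
$$\langle Gz,x-z\rangle\ge0,\qquad x\in\Gamma.\tag{3.2}$$

**Theorem 3.2.** *Under the standing assumptions, suppose that either*

(a) *$\gamma L<\min\{\Lambda_1,\Lambda_2\}$, or*

(b) *$T$ is a $\delta$-strict pseudo-contraction and $\gamma L<\min\{\Lambda_1,\Lambda_3\}$.*

*Then the sequence $\{x_n\}$ generated by (1.3) converges strongly to $z$.*

*Proof.* **Step 1: notation.** Choose $\nu'\in(0,\nu)$ and $\ell>\gamma L$ so that Lemma 3.1 applies with $\nu'$ in place of $\nu$. In case (a) we use part (i) and the continuity of $\Lambda_1,\Lambda_2$ in $\nu$. In case (b) we use part (ii); this is possible because $4+2(\nu'-1)w$ ranges over $(4-2w,\Lambda_1)$ and $4-2w<\Lambda_3$. In this proof, $k,\kappa,j$ are the constants belonging to $\nu'$. In particular, $j>0$ can occur only in case (b).

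Move the origin to $z$, and replace $g$ and $h$ by
$$\gamma\big(g-g(0)-\langle\nabla g(0),\cdot\rangle\big),\qquad \gamma\big(h-h(0)+\langle\nabla g(0),\cdot\rangle\big).$$
The new functions are nonnegative and vanish at $0$, and the new gradient is $\gamma L$-Lipschitz. With step size $1$ they produce the same $u_n$ as before. Put
$$b_n=\nabla g(y_n),\quad p_n=\operatorname{prox}_h(y_n-b_n),\quad r_n=y_n-p_n,\quad a_n=r_n-b_n\in\partial h(p_n),$$
$$e_n=\lambda(u_n-Tu_n),\qquad d_n=wr_n+e_n.$$
Then $u_n=y_n-wr_n$ and $T_\lambda u_n=y_n-d_n$. Define $\iota_n$ and $\varepsilon_n$ by
$$y_n=x_n+\iota_n,\qquad x_{n+1}=x_n-sd_n-\varepsilon_n.\tag{3.3}$$
The original $x_0$ plays no further role. We set all these vectors equal to zero for $n\le0$, except that $\varepsilon_0=-x_1$. The relations above then hold for every $n\in\mathbb Z$.

By Lemma 2.1, convexity and (1.1),
$$\langle b_n,y_n\rangle\ge\frac{\|b_n\|^2}{\gamma L},\qquad \langle a_n,p_n\rangle\ge h(p_n)\ge0,\qquad \langle e_n,u_n\rangle\ge\frac{1+\nu}{2}\|e_n\|^2.\tag{3.4}$$
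Let $\varphi_n$ be the sum of these three inner products. With $\omega_n=\|\varepsilon_n\|+\|\iota_n\|$ and $\vartheta=(1+\theta)/2$, put
$$M_n=\sum_{i\le n}\vartheta^{\,n-i}\big(\varphi_i+\|r_i\|^2+\omega_i^2\big),\qquad W_n=\sum_{i\le n}\vartheta^{\,n-i}\omega_i^2\le M_n.$$
All implied constants, and the positive constants $c_1,c_2,\dots$, are independent of $n$. We write $R_n$ for any real quantity that is $O(\sqrt{W_nM_n})$.

By (3.4) and Jensen's inequality, the sequences $b,r,e,d$, with or without a bar or a hat, are $O(\sqrt{M_n})$ at the indices $n$ and $n-1$. In the same sense, $\varepsilon$ and $\iota$ are $O(\sqrt{W_n})$. From (2.2) and (3.3),
$$x_n-\bar x_n=-\bar d_n-\bar\varepsilon_n/s,\qquad \hat y_n-\hat y_{n-1}=-s\hat d_{n-1}+O(\sqrt{W_n}).\tag{3.5}$$
In particular, $q_n:=p_n-\bar p_n=O(\sqrt{M_n})$.

We shall apply (3.1) to $(y,b,r,e,q)=(\hat y_n,\hat b_n,\hat r_n,\hat e_n,q_n)$. Put $t_n=u_n-\frac{1+\nu'}{2}e_n$ and $v_n=y_n-b_n/\ell$. Then
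$$I_1=\langle\hat e_n,\hat t_n\rangle,\qquad I_2=\langle\hat a_n,p_n\rangle,\qquad I_3=\langle\hat b_n,\hat v_n\rangle+\kappa\Big(\frac{\ell s}{2}\|\hat d_n\|^2-\langle\hat b_n,\hat d_n\rangle\Big).$$

**Step 2: lower bounds for $I_1,I_2,I_3$.** Put $E_n=\langle e_n,t_n\rangle$. By (3.4), $E_n\ge\frac{\nu-\nu'}{1+\nu}\langle e_n,u_n\rangle\ge0$. If $j=0$, then $I_1=E_n$.

If $j>0$, then (1.2) gives $\langle e_i-e_l,t_i-t_l\rangle\ge0$ for all $i,l$. Set
$$K_n=\bar E_n-\langle\bar e_n,\bar t_n\rangle,\qquad J_n=\langle e_n-\bar e_n,t_n-\bar t_n\rangle.$$
Then
$$K_n=\frac12\sum_{i,l<n}\pi_{ni}\pi_{nl}\langle e_i-e_l,t_i-t_l\rangle\ge0,\qquad J_n+K_n=\sum_{i<n}\pi_{ni}\langle e_n-e_i,t_n-t_i\rangle\ge0.$$
By (2.2), $K_{n+1}-K_n=s(\theta J_n-K_n)\le(1-\theta^2)J_n$. Expanding the hats gives $I_1=(1+j)E_n-j\langle\bar e_n,\bar t_n\rangle+j(1+j)J_n$. Therefore
$$I_1\ge E_n+\frac js(\bar E_{n+1}-\bar E_n)+\frac{j(1+j)}{1-\theta^2}(K_{n+1}-K_n),\tag{3.6}$$
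and this also holds when $j=0$.

Next, put $h_i^*=\langle a_i,p_i\rangle-h(p_i)\ge0$. The subgradient inequality gives $\langle a_n-a_i,p_n\rangle\ge h_n^*-h_i^*$. Averaging over $i$ with the weights $\pi_{ni}$, we obtain
$$I_2\ge\langle a_n,p_n\rangle+\frac js(\bar h^*_{n+1}-\bar h^*_n).\tag{3.7}$$

For $I_3$, put
$$\psi_i=g(y_i)-\frac{\|b_i\|^2}{2\ell},\qquad \psi_i^*=\langle b_i,v_i\rangle-\psi_i,\qquad D_{il}=\psi_i^*+\psi_l-\langle b_i,v_l\rangle.$$
Lemma 2.1 says precisely that $D_{il}\ge0$. Also $D_{ii}=0$, $\psi_l=D_{0l}\ge0$ and $\psi_i^*=D_{i0}\ge0$. For every $l$,
$$\langle\hat b_n,v_l\rangle=\hat\psi_n^*+\psi_l-(1+j)D_{nl}+j\sum_{i<n}\pi_{ni}D_{il}.$$
Let $\Psi_n=\psi_n+j\sum_{i<n}\pi_{ni}D_{in}\ge\psi_n$. Take $l=n$ and $l=n-1$, and use $\pi_{ni}\le\pi_{n-1,i}$ for $i<n-1$. This yields
$$\langle\hat b_n,v_n\rangle=\hat\psi_n^*+\Psi_n,\qquad \langle\hat b_n,v_{n-1}\rangle\le\hat\psi_n^*+\Psi_{n-1}.\tag{3.8}$$
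Put $Z_n=\|\hat b_{n-1}-\ell s\hat d_{n-1}\|^2/(2\ell s)$. By (3.5) and Young's inequality,
$$\begin{aligned}
\frac1s\langle\hat b_n,\hat v_n-\hat v_{n-1}\rangle
&=\frac1{\ell s}\langle\hat b_n,\hat b_{n-1}-\ell s\hat d_{n-1}-\hat b_n\rangle+R_n\\
&\le Z_n-\frac{\|\hat b_n\|^2}{2\ell s}+R_n\\
&=Z_n-Z_{n+1}+\frac{\ell s}{2}\|\hat d_n\|^2-\langle\hat b_n,\hat d_n\rangle+R_n.
\end{aligned}$$
Combining this with (2.3) and then with (3.8), we get
$$\begin{aligned}
I_3&\ge\Big\langle\hat b_n,\ v_n+\frac{\kappa+j}{s}(v_n-v_{n-1})\Big\rangle+\kappa(Z_{n+1}-Z_n)+R_n\\
&\ge\langle b_n,v_n\rangle+\frac js(\bar\psi^*_{n+1}-\bar\psi^*_n)+\frac{\kappa+j}{s}(\Psi_n-\Psi_{n-1})+\kappa(Z_{n+1}-Z_n)+R_n.
\end{aligned}\tag{3.9}$$
Here $\langle b_n,v_n\rangle\ge(1-\gamma L/\ell)\langle b_n,y_n\rangle$ by (3.4). Thus (3.6), (3.7) and (3.9) give
$$I_1+wI_2+wI_3\ge c_1\varphi_n+\Theta_{n+1}-\Theta_n+R_n,\tag{3.10}$$
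where
$$\Theta_n=\frac js\big(\bar E_n+w\bar h_n^*+w\bar\psi_n^*\big)+\frac{j(1+j)}{1-\theta^2}K_n+\frac{w(\kappa+j)}{s}\Psi_{n-1}+w\kappa Z_n\ge0.$$
The numbers $E_i,h_i^*,\psi_i^*$ lie in $[0,\varphi_i]$, and both $\bar t_n$ and $v_{n-1}$ equal $x_n+O(\sqrt{M_n})$. The definition of $K_n$ and the identity in (3.8) therefore show that $\Theta_n=O(\|x_n\|^2+M_n)$.

**Step 3: the energy.** Put $X_n=x_n-j\bar d_n$ and $Y_n=X_n-\bar p_n$. By (2.2), (3.3) and (3.5),
$$\begin{aligned}
X_{n+1}&=X_n-s\hat d_n-\varepsilon_n,& X_n&=\hat y_n+O(\sqrt{W_n}),\\
Y_{n+1}&=Y_n-s(\hat d_n+q_n)-\varepsilon_n,& Y_n&=\hat r_n+(1+j)q_n+O(\sqrt{W_n}).
\end{aligned}$$
Hence the increment of $\frac12\|X_n\|^2+\frac{wkj}{2}\|Y_n\|^2$ equals $-s$ times the right side of (3.1), plus $-\langle\varepsilon_n,x_n\rangle+R_n$. Define
$$V_n^0=\tfrac12\|X_n\|^2+\tfrac{wkj}{2}\|Y_n\|^2+s\Theta_n\ge0.$$
Lemma 3.1 and (3.10) imply
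$$V^0_{n+1}-V^0_n\le-sc_1\varphi_n-\langle\varepsilon_n,x_n\rangle+R_n.\tag{3.11}$$

We also need a negative multiple of $\|r_n\|^2$ on the right. We have
$$\langle y_n,d_n\rangle=w\langle b_n,y_n\rangle+w\langle a_n,p_n\rangle+\langle e_n,u_n\rangle+w\|r_n\|^2+w\langle e_n-b_n,r_n\rangle.$$
Since $sw^2\le w$, (3.4) and Young's inequality give $\langle y_n,d_n\rangle-\frac s2\|d_n\|^2\ge\frac w4\|r_n\|^2-c_2\varphi_n$. Thus
$$\tfrac12\|x_{n+1}\|^2-\tfrac12\|x_n\|^2\le-\tfrac{sw}{4}\|r_n\|^2+sc_2\varphi_n-\langle\varepsilon_n,x_n\rangle+R_n.$$
Fix $0<\epsilon<c_1/c_2$ and put $V_n^1=(V_n^0+\frac\epsilon2\|x_n\|^2)/(1+\epsilon)$. Together with (3.11), the last inequality gives
$$V^1_{n+1}-V^1_n\le-c_3(\varphi_n+\|r_n\|^2)-\langle\varepsilon_n,x_n\rangle+R_n,$$
where $R_n\le(1-\vartheta)(\frac{c_3}{2}M_n+c_4W_n)$ for a suitable $c_4$. Observe that
$$\vartheta(M_n-M_{n-1})=\varphi_n+\|r_n\|^2+\omega_n^2-(1-\vartheta)M_n,\qquad \vartheta(W_n-W_{n-1})=\omega_n^2-(1-\vartheta)W_n.$$
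Consequently $V_n=V_n^1+c_3\vartheta M_{n-1}+c_4\vartheta W_{n-1}$ satisfies
$$V_{n+1}\le V_n-c_5M_n-\langle\varepsilon_n,x_n\rangle+c_6\omega_n^2,\qquad c_7\|x_n\|^2\le V_n\le c_8(\|x_n\|^2+M_n).\tag{3.12}$$

**Step 4: the viscosity term.** The last line of (1.3) reads $x_{n+1}=P_C(m_n-\alpha_nG_n)$, where
$$m_n=\theta x_n+sT_\lambda u_n\in C,\qquad G_n=Gx_n+B(\iota_n-d_n).$$
Put $\eta_n=m_n-x_{n+1}$, so that $\varepsilon_n=\eta_n-s\iota_n$. Since $m_n$ and $0$ belong to $C$,
$$\|\eta_n\|\le\alpha_n\|G_n\|,\qquad \langle\eta_n-\alpha_nG_n,x_{n+1}\rangle\ge0.$$
Let $A_n=1+\|x_n\|+\|d_n\|$. By (A3), $\|\iota_n\|=o(\alpha_n)$, so $\|G_n\|=O(A_n)$ and $\omega_n=O(\alpha_nA_n)$. Using $\|x_{n+1}-x_n\|\le\|d_n\|+\omega_n$, we obtain
$$\begin{aligned}
\langle\varepsilon_n,x_n\rangle&\ge\alpha_n\langle G_n,x_n\rangle-2\alpha_n\|G_n\|\,\|x_{n+1}-x_n\|-\|\iota_n\|\,\|x_n\|\\
&\ge\alpha_n\mu\|x_n\|^2+\alpha_n\langle G(0),x_n\rangle-O(\alpha_nA_n\|d_n\|)-o(\alpha_n)A_n^2.
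\end{aligned}$$
Now $\alpha_nA_n\|d_n\|\le\alpha_n^{3/2}A_n^2+\alpha_n^{1/2}\|d_n\|^2$, while $\|d_n\|^2=O(M_n)$ and $A_n^2=O(1+\|x_n\|^2+M_n)$. Hence (3.12) gives, for large $n$,
$$V_{n+1}\le V_n-\frac{c_5}{2}M_n-\frac\mu2\alpha_n\|x_n\|^2-\alpha_n\langle G(0),x_n\rangle+o(\alpha_n)\le(1-c_9\alpha_n)V_n+\alpha_n\chi_n,$$
where
$$\chi_n=-\langle G(0),x_n\rangle-\frac\mu4\|x_n\|^2-\frac{c_5M_n}{4\alpha_n}+o(1).$$

We claim that $\limsup\chi_n\le0$. As in Maingé's argument [12], the residuals need only vanish along a subsequence. Suppose that $\chi_n$ stays above a positive constant along a subsequence. Along it, $x_n$ is bounded and $M_n=O(\alpha_n)\to0$, so $r_n,e_n,\iota_n\to0$. After a further extraction, $x_n$, $p_n$ and $u_n$ converge weakly to one point $x'$, which belongs to $\hat F(T)=F(T)$. Moreover,
$$r_n+\nabla g(p_n)-\nabla g(y_n)\in\partial(g+h)(p_n),$$
and these vectors tend to $0$ in norm, so $x'\in\Omega$. By (3.2), $\langle G(0),x'\rangle\ge0$, which contradicts the choice of the subsequence.

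Lemma 2.2 now gives $V_n\to0$, and $x_n\to0$ by (3.12). ∎

Next we show that neither bound can be increased.

**Theorem 3.3.** *Let (1.4) hold, let $\gamma,L>0$, and let $\{\alpha_n\}\subset(0,1]$ be arbitrary. In each of the following cases there are data satisfying (A1) and (A2), with $C=H=\mathbb R^2$, and a run of (1.3) with $\beta_n=0$ for which $\|x_n\|\to\infty$ geometrically:*

(i) *$\gamma L>\Lambda_1$, with $T$ a linear $\delta$-strict pseudo-contraction, which is the projection onto a line if $\delta=-1$;*

(ii) *$\gamma L>\Lambda_2$, with $T$ a Lipschitz $\delta$-demimetric mapping;*

(iii) *$\gamma L>\Lambda_3$, with $T=I$.*

*In all cases $g(\zeta_1,\zeta_2)=\frac L2\zeta_2^2$, and $h$ is the indicator function of a closed convex cone.*

*Proof.* Put $\ell=\gamma L$ and $m=\frac{1+\nu}{2}=\frac{1-\delta}{2\lambda}$. Take $f=0$, $B=\tau I$ and $\xi=\tau/3$, with $\tau>0$ small. Then (1.3) becomes
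$$x_{n+1}=\theta x_n+(s-\tau\alpha_n)T_\lambda u_n.\tag{3.13}$$
In each example below, $0\in\Gamma$.

For (iii), take $h=0$ and $x_1=(0,1)$. Each step multiplies $x_n$ by $\theta+(s-\tau\alpha_n)(1-w\ell)$. As $\tau\to0$, this factor tends to $1-sw\ell<-1$ uniformly in $n$.

Cases (i) and (ii) share one computation. Let $\sigma=0$ in case (i) and $\sigma=2/s$ in case (ii), and put
$$\rho=\frac{2(\ell+\nu\sigma)}{\Lambda_1}.$$
Then $2<\rho<\ell$. In case (i) this follows from $\ell>\Lambda_1>2$. In case (ii) it is equivalent to $\ell>\Lambda_1-2\nu/s$ and $\ell>2\nu/(sk)$, which hold by (2.1).

For small $t>0$, let $x=(1,t)$ and $v=(1,(1-\sigma)t)$. In case (i), let $h$ be the indicator function of the line spanned by $(1,(1-\rho)t)$. In case (ii), let it be the indicator function of the cone $\{|\zeta_2|\le(\rho-1)t\zeta_1\}$. In both cases the projection of $x-\gamma\nabla g(x)=(1,(1-\ell)t)$ is
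$$p=\frac{1+(\ell-1)(\rho-1)t^2}{1+(\rho-1)^2t^2}\,\big(1,(1-\rho)t\big).$$
Therefore
$$u:=(1-w)x+wp=\big(1+w(\rho-1)(\ell-\rho)t^2+O(t^4),\ (1-w\rho)t+O(t^3)\big).$$
It follows that $\langle u-v,u\rangle-m\|u-v\|^2=ct^2+O(t^4)$, where
$$\begin{aligned}
c&=w(\rho-1)(\ell-\rho)+(\sigma-w\rho)(1-w\rho)-m(\sigma-w\rho)^2\\
&=w\Big(\frac{(\ell+\nu\sigma)^2}{\Lambda_1}-\ell\Big)+\sigma-m\sigma^2.
\end{aligned}$$
In case (i), $c=w\ell(\ell/\Lambda_1-1)>0$. In case (ii), $c=-w\sigma^2\Delta(\ell)>0$. Fix $t$ so small that $u$ is not parallel to $x$ and
$$\langle u-v,u\rangle>m\|u-v\|^2.\tag{3.14}$$

*Case (i).* Here $v=x$. By (3.14) and the intermediate value theorem, there is $\varrho>1$ such that $e=u-\varrho x\neq0$ satisfies $\langle e,u\rangle=m\|e\|^2$. Let $\Pi$ be the orthogonal projection onto $\mathbb Re$, and put $T=I-\frac{2}{1-\delta}\Pi$. Then (1.2) holds with equality, and $T_\lambda u=u-\Pi u/m=\varrho x$. Starting from $x_1=x$, each step of (3.13) multiplies the iterate by $\theta+(s-\tau\alpha_n)\varrho$. For small $\tau$, this factor is bounded below by a constant greater than $1$.

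*Case (ii).* Let $S(\zeta_1,\zeta_2)=(\zeta_1,-\zeta_2)$, so that $\theta x+sv=Sx$. For $\varrho>1$, put
$$x_n=(\varrho S)^{n-1}x,\qquad u_n=(\varrho S)^{n-1}u,\qquad e_n=u_n-\frac{x_{n+1}-\theta x_n}{s-\tau\alpha_n}.$$
The relaxed proximal gradient map commutes with $\varrho S$, so it sends $x_n$ to $u_n$. It remains to construct $T$ with $T_\lambda u_n=u_n-e_n$ for every $n$.

As $\varrho\to1$ and $\tau\to0$, the vectors $(\varrho S)^{1-n}e_n$ tend to $u-v$ uniformly in $n$. By (3.14), we can fix $\varrho$ and $\tau$, and then $\epsilon\in(0,1)$, with the following properties. The closed discs $\mathcal D_n$ with centre $u_n$ and radius $\epsilon\|u_n\|$ are pairwise disjoint, and $\langle e_n,\zeta\rangle>m\|e_n\|^2$ for all $\zeta\in\mathcal D_n$. Define
$$\mathcal E(\zeta)=\frac{\zeta}{2m}+\sum_{n\ge1}\Big(1-\frac{\|\zeta-u_n\|}{\epsilon\|u_n\|}\Big)_+\Big(e_n-\frac{\zeta}{2m}\Big),\qquad T=I-\frac{\mathcal E}{\lambda}.$$
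For $\zeta\ne0$, the set $\{e:\langle e,\zeta\rangle>m\|e\|^2\}$ is an open disc centred at $\zeta/(2m)$, and by convexity it contains $\mathcal E(\zeta)$. Hence $F(T)=\{0\}$ and (1.1) holds.

The summands have disjoint supports. They are uniformly Lipschitz, since $\|e_n\|=O(\|u_n\|)$. Thus $T$ is Lipschitz, and $\hat F(T)=F(T)$. Finally, $\mathcal E(u_n)=e_n$, so $\{x_n\}$ satisfies (3.13). ∎

Theorems 3.2 and 3.3 establish the two thresholds stated in the introduction. Solving the second for $w$ shows that long steps require $w$ to be bounded from below as well as from above.

**Corollary 3.4.** *Under the standing assumptions, let $\nu>1$. Algorithm (1.3) converges strongly for every $\delta$-strict pseudo-contraction if*
$$\frac{\gamma L-4}{2(\nu-1)}<w<\frac{2}{s\gamma L},$$
*and it can diverge if either inequality is strictly reversed. For $\theta=0$, some $w\in(0,1)$ satisfies both inequalities exactly when $\gamma L<2+2\sqrt\nu$.*

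**Remark 3.5.** By Lemma 2.3, both thresholds exceed $\Lambda_0$, and they differ exactly when $\Lambda_2<\Lambda_1$. Both tend to $4$ as $w\to0$ with $\nu$ and $\theta$ fixed. Both are unbounded: for $\theta=0$ and $w=1/(2\sqrt\nu)$ with $\nu$ large, we have $\Delta(\Lambda_1)>0$, so they equal $\Lambda_1\sim\sqrt\nu$. On the other hand, $\Lambda_1\to2$ as $w\to1$ and $\nu\to0$. So the number $2$ in [10] cannot be replaced by a larger constant that is independent of $w$ and $\lambda$.

**Remark 3.6.** Theorem 3.2 assumes that $\gamma,w,\lambda,\theta$ are constant, whereas [10] allows them to vary. We make no claim for varying parameters, or for $\gamma L$ equal to a threshold.

## 4. Applications and numerical example

In this section $C=H$, and (1.4), (A2) and (A3) are in force.

### 4.1 Application to monotone inclusions and variational inequalities

Let $\mathcal M$ be a maximal monotone operator on $H$. For example, $\mathcal M$ may be the sum of a continuous monotone mapping on $H$ and the normal cone of a nonempty closed convex set, in which case its zeros solve a variational inequality. The resolvent $T=(I+\mathcal M)^{-1}$ satisfies (1.2) with $\delta=-1$. The mappings in Theorem 3.3(i) and (iii) are then resolvents of normal cones, so we obtain the following result.

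**Theorem 4.1.** *Let $T=(I+\mathcal M)^{-1}$ and suppose that $\Omega\cap\mathcal M^{-1}(0)\neq\emptyset$. Then (1.3) converges strongly to the solution of (3.2) if*
$$\gamma L<\min\Big\{4+\frac{4w(1-\lambda)}{\lambda},\ \frac{2}{(1-\theta)w}\Big\}.$$
*If the inequality is strictly reversed, the method diverges for some such problem in $\mathbb R^2$.*

### 4.2 Application to the proximal split feasibility problem

Let $A\colon H\to H_2$ be a nonzero bounded linear operator into a Hilbert space. Let $h$ and $\phi$ be proper, convex and lower semicontinuous on $H$ and $H_2$, respectively. We seek $x\in\operatorname{argmin}h$ with $Ax\in\operatorname{argmin}\phi$. Let $g$ be the Moreau envelope of $\phi$ composed with $A$. Then $\nabla g=A^*(I-\operatorname{prox}_\phi)A$ is $\|A\|^2$-Lipschitz, and $\Omega$ is the solution set whenever a solution exists.

**Theorem 4.2.** *Let $T$ be $\delta$-demimetric with $\hat F(T)=F(T)$, and suppose that some fixed point of $T$ solves this problem. Then (1.3) converges strongly to the solution of (3.2) if $\gamma\|A\|^2<\min\{\Lambda_1,\Lambda_2\}$. For a $\delta$-strict pseudo-contraction, $\gamma\|A\|^2<\min\{\Lambda_1,\Lambda_3\}$ suffices. Neither bound can be increased, even when $h$ and $\phi$ are indicator functions.*

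*Proof.* Convergence follows from Theorem 3.2. The examples of Theorem 3.3 have this form, with $A(\zeta_1,\zeta_2)=\sqrt L\,\zeta_2$ and $\phi$ the indicator function of $\{0\}$. ∎

### 4.3 Numerical example

Table 1 compares the bounds on $\gamma L$. Its first row uses the limiting relaxation parameters of [10, Example 4.3], with $\delta=-1$.

| $(w,\theta,\nu)$ | Bound in [10] | $\Lambda_0$ | Demimetric threshold | Strict pseudo-contraction threshold |
|---|---|---|---|---|
| $(1/5,\,1/2,\,3)$ | $2$ | $132/35$ | $24/5$ | $24/5$ |
| $(1/2,\,0,\,1)$ | $2$ | $3$ | $2\sqrt3$ | $4$ |
| $(1/4,\,0,\,9)$ | $2$ | $7/2$ | $8\sqrt7-14\approx7.17$ | $8$ |
| $(1/16,\,0,\,9)$ | $2$ | $31/8$ | $5$ | $5$ |

*Table 1: Earlier bounds and exact thresholds.*

**Example 4.3.** In $\mathbb R^2$, let $g(\zeta_1,\zeta_2)=3\zeta_2^2$ and $\gamma=1$, so that $\gamma L=6$. Let $h$ be the indicator function of the line $\mathbb R(3,-1)$, and let $T$ be the projection onto $\mathbb R(6,1)$. Take $B=I$, $f=0$, $\theta=\beta_n=0$, $\alpha_n=1/(n+1)$ and $x_1=(6,1)$.

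The proximal gradient map sends $x_1$ to $\frac{23}{10}(3,-1)$, whose image under $T$ is $\frac{391}{370}x_1$. For $\lambda=1$ it follows that
$$x_n=\frac1n\Big(1+\frac{21w}{370}\Big)^{n-1}x_1,$$
which diverges for every $w\in(0,1)$. For $\lambda=1/5$ we have $\nu=9$, and Corollary 3.4 gives $x_n\to0$ whenever $1/8<w<1/3$.
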